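# The Price of Surrogate Bias in Sample Selection for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods for in-context learning (ICL) save LLM calls by fitting a non-linear surrogate to the rewards of demonstration subsets. The sample complexity analysis of DearICL treats the bias of this surrogate as negligible. We work out what the bias costs. In our model a prompt takes one demonstration from each of $k$ clusters of size $n$, and the reward lies within $b$ of a surrogate with interactions of order at most $r$.

For $r\le t<k$, let $\Lambda_t$ be the largest value at $k$ of a polynomial of degree at most $r$ that is bounded by 1 on $\{0,\dots,t\}$. For fixed $k$, $m$ and small $b$, we prove that top-$m$ identification with error below $(1+\Lambda_t)b$ needs $\Omega(n^{t+1})$ calls. We then introduce BALEX (Balanced Extrapolation), which reaches any fixed error above this threshold with $O(n^t\log n)$ calls. This matching bound holds when $t=r$, when $k\ge7t$, and when $r\le2$ and $k\ge t+\lceil t/r\rceil$. For all $r\le t<k$ we also find the exact threshold for estimating all pairwise gaps, which can be almost twice as large. With five-shot prompts, a quadratic surrogate and about $n^2$ calls, the thresholds are **$32b$ for selection** and **$52b$ for gap estimation**.

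## 1 Introduction

The accuracy of an LLM on a new task depends on the demonstrations in its prompt. There are too many candidate subsets to evaluate, so recent methods treat each subset as a bandit arm and predict its reward with a surrogate. CASE (Purohit et al., 2025) uses a linear surrogate. DearICL (V et al., 2026) forms each arm from one demonstration per cluster and applies a non-linear head to the mean of their embeddings. This lets it model *interactions* between demonstrations.

DearICL comes with two guarantees. Its Theorem 3.2 bounds the error of every pairwise gap by a width that contains the biases $b_i+b_j$ of the trained surrogate. Its Theorem 3.3 bounds the sample complexity on the final shortlist, and the proof drops these bias terms. Two questions remain. First, if *some* surrogate is within $b$ of the reward, how small can the gap error of a *learned* surrogate be? Second, how close to the best arms of the whole search space can any method get on a given budget?

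The usual route from the first question to the second is to estimate every arm and return the best estimate. It pays for bias twice, because the best arm may be underestimated while the returned arm is overestimated. We propose BALEX (**Bal**anced **Ex**trapolation) to avoid the second payment. Its estimates are *exactly unbiased on average over the current distribution of candidates*, whatever the reward function is. Our main technical result is that, in the three parameter ranges given in the abstract, this property costs nothing in worst-case bias.

For fixed $k$ and small $b$, we obtain the following.

- A **lower bound** for all adaptive algorithms: selection error below $(1+\Lambda_t)b$ needs $\Omega(n^{t+1})$ calls.
- A **matching upper bound**, with the same constant, in those three ranges. It covers task-level and instance-level selection. Elsewhere our bounds on the threshold differ by a factor of at most 2.
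- The **exact threshold for gap estimation** for all $r\le t<k$. For $r\ge2$ it is also the exact threshold for finding the best arm by non-adaptive exploration.

## 2 Related Works

**Exemplar selection for ICL.** CASE and DearICL build on the gap-index framework of Réda et al. (2021a). Their sample complexity bounds concern the arms in the final shortlist. Ours concern all $n^k$ arms, so they limit how far such guarantees can be extended.

**Misspecified bandits.** The closest work is Lattimore et al. (2020), which builds on Du et al. (2020). With $D$ features it obtains selection error $2b(1+\sqrt{2D})$, and in our setting $D=\Theta(n^r)$. It also determines the estimation error on a given budget within a factor of 2, in terms of an optimization over designs. Selection is then bounded by doubling, and the authors note that they lack a corresponding lower bound. Réda et al. (2021b) study misspecified top-$m$ identification, and Dong and Yang (2023) study sparse parameters. Maran and Szepesvári (2026) bound the amplification of bias in kernel methods by Lebesgue constants. We know of no earlier determination of the optimal constant for selection with higher-order interactions.

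**Low-degree surrogates.** Chierichetti et al. (2015) and Feige et al. (2017) learn approximately linear functions on the Boolean cube. Van Doornmalen et al. (2026) give tight uniform rates for exact low-degree polynomials. Reducing to one variable by symmetrization is due to Minsky and Papert (1969). Chebyshev-type extremal problems on integer grids appear in Linial and Nisan (1990) and Frongillo et al. (2025).

**Exponential weights.** BALEX uses the EXP4 update of Auer et al. (2002). Estimating rewards through a kernel that depends on the current distribution is an idea of Bubeck et al. (2017), who use probability kernels for convex losses. Our kernel is signed, and its construction is the new ingredient.

## 3 Methods

### 3.1 Problem Definition

#### 3.1.1 Arms, Surrogates and Bias

There are $k$ clusters with $n\ge2$ demonstrations each, and an arm is a point $x\in[n]^k$. One LLM call on $x$ returns a fresh reward $Y\in[0,1]$ with mean $\rho(x)$.

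Let $\mathcal P_r$ be the span of the functions on $[n]^k$ that depend on at most $r$ coordinates. Every polynomial head of degree at most $r$ on mean-pooled embeddings lies in $\mathcal P_r$, whatever the embeddings are. Our instances are

$$\mathcal M(r,b)=\{\rho:[n]^k\to[0,1]\ :\ \|\rho-g\|_\infty\le b\text{ for some }g\in\mathcal P_r\}.$$

#### 3.1.2 Selection Objectives

In the first two tasks an algorithm must stop almost surely and succeed with probability at least $1-\delta$ on every instance in $\mathcal M(r,b)$.

- **Gap estimation:** estimate $\rho(x)-\rho(y)$ within $\varepsilon$, for all pairs simultaneously.
- **Top-$m$ identification:** return $m$ distinct arms, each with reward at least the $m$-th largest reward minus $\varepsilon$.
- **Instance-level selection:** queries $v$ are drawn independently, and each has its own reward $\rho_v\in\mathcal M(r,b)$. Given a finite class $\Pi$ of selectors that map queries to arms, find one with large value $V(\pi)=\mathbb E\,\rho_v(\pi(v))$.

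An algorithm is *non-adaptive* if it chooses all its calls before seeing any reward.

### 3.2 BALEX: Balanced Extrapolation with Exponential Weights

Fix $1\le r\le t<k$ and any anchor arm $a$. For an arm $y$ and $S\subseteq[k]$, let $y^S$ equal $y$ on $S$ and $a$ elsewhere.

A *rule* is a real function $w$ on $\{0,\dots,t\}\times\{0,\dots,k-t\}$. It is **exact** if

$$\sum_{i,z}w(i,z)\,G(i,z)=G(k,0)$$

for every polynomial $G$ of total degree at most $r$. It is **balanced** if $\sum_{i+z=s}w(i,z)=0$ for every $s<k$. Taking $G=1$ shows that an exact balanced rule has $w(t,k-t)=1$.

**Algorithm 1 (BALEX).** The inputs are $\Pi$, a budget $T$ and a rule $w$ with $\Gamma=\|w\|_1$. Start with $P$ uniform on $\Pi$, and set $\lambda=\sqrt{\ln|\Pi|/(\Gamma^2n^tT)}$. Repeat the following $T$ times.

1. **Candidates.** Draw a query $v$. Let $\mu$ be the law of $\pi(v)$ for $\pi\sim P$.
2. **Partial prompt.** Draw a uniform $t$-subset $J\subseteq[k]$ and a uniform $u\in[n]^J$.
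3. **Completion.** Draw $y$ from $\mu$ conditioned on $y_J=u$. If that event has probability zero, complete $u$ with the anchor.
4. **Feedback.** Draw $(i,z)$ with probability $|w(i,z)|/\Gamma$. Let $S$ be the union of a uniform $i$-subset of $J$ and an independent uniform $z$-subset of $[k]\setminus J$. Call the LLM on $y^S$ and observe $Y$.
5. **Update.** Set $\hat\rho(x)=\Gamma n^t\operatorname{sign}(w(i,z))\,Y\,\mathbf 1[x_J=u]$. Multiply $P(\pi)$ by $e^{\lambda\hat\rho(\pi(v))}$ and normalize.

Return a selector $\hat\pi$ drawn from the average of the $T$ distributions $P$ that were used.

The estimate for an arm $x$ uses prompts with $i$ demonstrations copied from $x$ and $z$ copied from a completion. Exactness extrapolates from these prompts to $x$ itself. If $x$ is drawn from $\mu$, the law of the prompt depends only on $i+z$. Balance then cancels every term except the full prompt $y$.

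### 3.3 Sample Complexity Theoretical Bounds

**Definition 3.1 (Extrapolation constants).** For $1\le r\le t<k$, let

$$\Lambda_t=\max\{p(k):\ \deg p\le r,\ |p(j)|\le1\text{ for }j=0,\dots,t\}.$$

Let $\Lambda_t^\circ\le\Lambda_t$ be the same maximum under the extra constraint $p(0)=0$. Set $\Lambda_{r-1}=\infty$. Call $t\in\{r,\dots,k-1\}$ **admissible** if one of the following holds:

- (a) $t=r$;
- (b) $r\le2$ and $k\ge t+\lceil t/r\rceil$;
- (c) $k\ge7t$.

The lower bounds use $H=\ln(1/(4\delta))/(50\varepsilon^2)$.

**Theorem 3.2 (Pairwise gap error).** Let $1\le r\le t<k$.

(i) For $\eta\in(0,1]$, a non-adaptive algorithm with $\lceil4(\Lambda_t^\circ)^2n^t\eta^{-2}\ln(2n^k/\delta)\rceil$ calls solves gap estimation and top-$m$ identification with error $2(1+\Lambda_t^\circ)b+2\eta$.

(ii) Let $\varepsilon,\delta\in(0,1/8]$ and $\varepsilon<2(1+\Lambda_t^\circ)b$. On some instance, any algorithm for gap estimation makes at least $H(n/2)^{t+1}/\binom{k}{t+1}$ calls in expectation.

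(iii) If in addition $r\ge2$ and $\varepsilon<1/(8k)$, the bound in (ii) also holds for non-adaptive top-1 identification.

**Theorem 3.2 Proof:** Appendix B.

**Theorem 3.3 (Sample complexity lower bound).** Let $1\le r\le k$, $r-1\le t<k$ and $\varepsilon,\delta\in(0,1/8]$. Assume $n\ge m$ and $n^{t+1}\ge4m\binom{k}{t+1}$. If $t\ge r$, assume also that $\varepsilon<(1+\Lambda_t)b$. Then on some instance, any algorithm for top-$m$ identification makes at least

$$\frac{H\,n^{t+1}}{2m\binom{k}{t+1}}$$

calls in expectation.

**Theorem 3.3 Proof:** We hide the best arms behind an extremal polynomial of the overlap with them. The bias flattens the reward wherever the overlap is at most $t$. See Appendix C.

**Theorem 3.4 (Sample complexity upper bound).** Let $t$ be admissible.

(i) With the rule of Lemma 3.5, and without knowing $b$, BALEX satisfies

$$\max_{\pi\in\Pi}V(\pi)-\mathbb E\,V(\hat\pi)\le(1+\Lambda_t)b+2\Lambda_t\sqrt{\frac{n^t\ln|\Pi|}{T}}.$$

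(ii) Let $\varepsilon=(1+\Lambda_t)b+4\eta\le1$ with $\eta>0$, and let $M=\lceil(\varepsilon/\eta)\ln(2m/\delta)\rceil$. Top-$m$ identification can be solved with

$$O\Big(mM\eta^{-2}\big(\Lambda_t^2\,n^t\,k\ln n+\ln(mM/\delta)\big)\Big)$$

calls, where the implied constant is absolute.

**Theorem 3.4 Proof:** An exact balanced rule of norm $\Gamma$ yields the bias term $(1+\Gamma)b$. It remains to find one of the smallest possible norm, which the next lemma does. See Appendix D.

**Lemma 3.5.** For admissible $t$ there is an exact balanced rule with $\|w\|_1=\Lambda_t$.

Applying Theorem 3.3 at $t-1$ and Theorem 3.4 at $t$ determines the sample complexity up to one logarithm.

**Corollary 3.6.** Fix $k,r,m$, a confidence $\delta\le1/8$, an admissible $t$, and a ratio $\kappa$ with $1+\Lambda_t<\kappa<1+\Lambda_{t-1}$. For $0<\varepsilon=\kappa b\le1/8$ and large $n$, the minimax number of calls for top-$m$ identification is $\Omega(n^t/\varepsilon^2)$ and $O(n^t\ln n/\varepsilon^2)$.

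## 4 Results

We use the theorems to answer three questions.

**RQ1:** How strongly is the bias amplified?

**RQ2:** Does adaptive exploration lower the threshold?

**RQ3:** Do the hard instances fit a mean-pooled architecture?

### 4.1 Size of the Amplification

To answer **RQ1**, note that a rescaled Chebyshev polynomial is feasible in Definition 3.1. Hence $\Lambda_t\ge T_r(2k/t-1)\ge(2k/t-1)^r$. A surrogate of higher order may have smaller $b$, but this lower bound on its amplification grows exponentially with the order.

Lemma A.1 gives the exact values. The factor $1+\Lambda_t$ is $2k/t$ for $r=1$ and $2+2k(k-t)/\lfloor t^2/4\rfloor$ for $r=2$. Table 1 uses $k=5$, the number of clusters in DearICL.

| Order $r$ | Calls, up to logarithms | Selection threshold | Gap threshold |
|---|---|---|---|
| 1 | $n$ | $10b$ | $12b$ |
| 1 | $n^2$ | $5b$ | $7b$ |
| 2 | $n^2$ | $32b$ | $52b$ |
| 2 | $n^3$ | $12b$ | $56b/3$ |
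| 2 | $n^4$ | between $9b/2$ and $33b/4$ | $33b/4$ |
| 3 | $n^3$ | $50b$ | $92b$ |
| 4 | $n^4$ | $32b$ | $62b$ |

*Table 1: Thresholds for $k=5$ and small $b$. Going below a threshold costs another factor of $n$, up to a logarithm.*

### 4.2 Adaptive and Non-adaptive Exploration

To answer **RQ2**, take $t=r\ge2$ and $m=1$. The adaptive threshold is $(1+\Lambda_r)b$ and the non-adaptive threshold is $2(1+\Lambda_r^\circ)b$. Here

$$\Lambda_r=\sum_{j=0}^r\binom kj\binom{k-j-1}{r-j},\qquad\Lambda_r^\circ=\Lambda_r-\binom{k-1}{r}.$$

As $k\to\infty$, the non-adaptive threshold divided by the adaptive one tends to $2-2^{1-r}$. Random exploration can therefore lose almost a factor of 2. So can any analysis that bounds the selection error by the worst error over all pairwise gaps.

### 4.3 Mean-Pooled Surrogates

To answer **RQ3**, give the demonstrations orthonormal embeddings. The overlap used in Appendix C is then a linear function of the mean-pooled embedding. The hard surrogate is a degree-$r$ polynomial of this one linear function. Since Theorem 3.3 counts only LLM calls, additional dropout passes or training epochs cannot evade it.

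Some restriction on the head is necessary. For $r=k$ and $t=k-1$, the hard reward is a constant plus a single ReLU unit of the overlap. Unrestricted ReLU heads therefore need $\Omega(n^k)$ calls even when $b=0$. This is a discrete form of the ReLU needle of Dong et al. (2021).

## 5 Conclusion

Surrogate bias sets the exponent of the number of LLM calls, through a discrete Chebyshev problem. We found the exact threshold for gap estimation at every budget exponent $r\le t<k$, and for selection at every admissible one. Balanced estimates allow selection to be more accurate than any uniform estimate of the gaps.

## 6 Limitations

For non-admissible $t$ we prove only that the selection threshold lies between $(1+\Lambda_t)b$ and $2(1+\Lambda_t^\circ)b$. The constant 7 is not optimized. The upper and lower bounds on the number of calls differ by $\ln n$ and by factors that depend on $k$, $m$, $\delta$ and $\varepsilon/b$. BALEX keeps a weight for every selector, so we make no claim of computational efficiency. All results are worst-case statements for uniform bias and one demonstration per cluster. We ran no experiments, and real tasks may be much easier.

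## A Notation and Setup

We write $\Lambda=\Lambda_t$ and $\Lambda^\circ=\Lambda_t^\circ$. Let $p^*$ and $p^\circ$ be polynomials attaining these maxima. For a set $N$ of nodes, the Lagrange weights at $u$ are

$$c_N(j;u)=\prod_{j'\in N\setminus\{j\}}\frac{u-j'}{j-j'},\qquad j\in N.$$

They satisfy $\sum_jc_N(j;u)p(j)=p(u)$ whenever $\deg p<|N|$. For $u>\max N$ their signs alternate, the weight of the largest node is positive, and their absolute values are non-decreasing in $u$.

**Lemma A.1.** Let $N$ range over the $(r+1)$-subsets of $\{0,\dots,t\}$. Then

$$\Lambda=\min_N\sum_{j\in N}|c_N(j;k)|,\qquad\Lambda^\circ=\min_{N\ni0}\sum_{j\in N\setminus\{0\}}|c_N(j;k)|.$$

A minimizer $N$ of the first problem contains $t$, and $p^*(j)=\operatorname{sign}c_N(j;k)$ on $N$. For $t<u\le k$ we have $1\le p^*(u)\le\Lambda$ and $|p^\circ(u)|\le\Lambda^\circ$. Also $\Lambda^\circ>1$.

*Proof.* By linear programming duality, $\Lambda$ is the least $\|c\|_1$ subject to $\sum_{j=0}^tc_jj^\alpha=k^\alpha$ for $0\le\alpha\le r$. A basic optimal solution has at most $r+1$ nonzero entries. Since Vandermonde matrices are invertible, it equals $c_N(\cdot;k)$ for an $(r+1)$-set $N$ containing its support. For $\Lambda^\circ$, argue in the same way with $j\ge1$ and $\alpha\ge1$, and then set $c_0=1-\sum_{j\ge1}c_j$.

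Equality in $p^*(k)=\sum_jc_jp^*(j)\le\|c\|_1$ forces $p^*(j)=\operatorname{sign}c_j$ on $N$. So $p^*$ has $r$ roots below $\max N$, equals 1 at $\max N$, and increases strictly from there on. This gives $\max N=t$ and the bounds on $p^*$.

Interpolating on a minimizer of the second problem gives $|p^\circ(u)|\le\sum_{j\ne0}|c_N(j;u)|\le\Lambda^\circ$. Finally, the polynomial $u/t$ shows that $\Lambda^\circ\ge k/t$. ∎

Next fix a distribution $\mu$ on arms. Let $Q_{i,z}f(x)$ be the mean of $f(y^S)$ in Steps 2–4 of Algorithm 1 when $(i,z)$ is fixed and $u$ is set to $x_J$. Put $Kf=\sum_{i,z}w(i,z)Q_{i,z}f$. Then $\|Kf\|_\infty\le\Gamma\|f\|_\infty$.

**Lemma A.2.**

1. If the mean reward is $\rho$, then $\mathbb E\hat\rho(x)=K\rho(x)$ and $\mathbb E\hat\rho(x)^2\le\Gamma^2n^t$.
2. For $g\in\mathcal P_r$ and each arm $x$, there is a polynomial $G$ of total degree at most $r$ with $Q_{i,z}g(x)=G(i,z)$ on the grid and $G(k,0)=g(x)$.
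3. For every $f$, the mean $\mathbb E_{x\sim\mu}Q_{i,z}f(x)$ depends only on $i+z$. It equals $\mathbb E_\mu f$ when $i+z=k$.

*Proof.* (1) Given $J$, the event $u=x_J$ has probability $n^{-t}$. Both claims follow by conditioning on this event.

(2) The space $\mathcal P_r$ is spanned by the functions $g(x)=\prod_{l\in A}\mathbf 1[x_l=e_l]$ with $|A|\le r$ and $e_l\ne a_l$. For such a function, $g(y^S)=g(y)\mathbf 1[A\subseteq S]$. Write $\alpha=|A\cap J|$ and $\beta=|A\setminus J|$, and let $(i)_\alpha$ be the falling factorial. Averaging over $S$ shows that $Q_{i,z}g(x)$ equals

$$G(i,z)=\mathbb E_{J,y}\Big[g(y)\,\frac{(i)_\alpha\,(z)_\beta}{(t)_\alpha\,(k-t)_\beta}\Big].$$

This polynomial has total degree at most $|A|$. At $z=0$ only the sets $J\supseteq A$ contribute. They have total probability $(t)_{|A|}/(k)_{|A|}$, and for them $g(y)=g(x)$. Hence $G(i,0)=g(x)(i)_{|A|}/(k)_{|A|}$ as a polynomial in $i$, and $G(k,0)=g(x)$.

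(3) If $x\sim\mu$, then $y\sim\mu$ conditionally on each $J$. So $y$ is independent of $(J,S)$. By symmetry, $S$ is a uniform subset of $[k]$ of size $i+z$. ∎

**Lemma A.3.** Let $\delta\le1/8$. Consider two instances with Bernoulli rewards whose means lie in $[1/4,3/4]$, agree outside a set $R$, and differ by at most $2\varepsilon$ on $R$. Suppose an event determined by the output has probability at most $1/2$ under the first and at least $1-\delta$ under the second. Then under the first, the expected number of calls in $R$ is at least $H$.

*Proof.* Let $\mathrm{kl}$ be the binary relative entropy and $N_x$ the number of calls on $x$. Lemma 1 of Kaufmann et al. (2016) states that

$$\sum_x\mathbb E_1[N_x]\,\mathrm{kl}(\rho_1(x),\rho_2(x))\ge\mathrm{kl}(\mathbb P_1(E),\mathbb P_2(E))$$

for every event $E$ determined at an almost surely finite stopping time. The right side is at least $\mathrm{kl}(1/2,1-\delta)\ge\frac12\ln\frac1{4\delta}$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of each arm in $R$ is at most $64\varepsilon^2/3$. Finally, $3/128>1/50$. ∎

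## B Proof for Theorem 3.2

**Part (i).** Let $c$ be the Lagrange weights attaining $\Lambda^\circ$. Take $w(j,0)=c_j$ at the nonzero nodes and $w=0$ elsewhere, so that $\Gamma=\Lambda^\circ$. Keep $\mu$ uniform, and let $\bar\rho$ be the average of $T$ independent copies of $\hat\rho$. This procedure is non-adaptive.

By Lemma A.2(1), the bound $|\hat\rho|\le\Gamma n^t$ and Bernstein's inequality,

$$\mathbb P\big(|\bar\rho(x)-K\rho(x)|>\eta\big)\le2\exp\Big(-\frac{T\eta^2}{2\Gamma^2n^t+\frac43\Gamma n^t\eta}\Big)\le\frac{\delta}{n^k}.$$

For $g\in\mathcal P_r$, Lemma A.2(2) and $Q_{0,0}g(x)=g(a)$ give $Kg(x)=g(x)-c_0g(a)$. Choosing $g$ within $b$ of $\rho$ yields

$$|K\rho(x)+c_0g(a)-\rho(x)|\le(1+\Lambda^\circ)b.$$

The constant $c_0g(a)$ cancels in $\bar\rho(x)-\bar\rho(y)$. A union bound now proves the claim for gaps.

For top-$m$ identification, return the $m$ arms with the largest $\bar\rho$. If a returned arm $x$ is outside a fixed true top-$m$ set, then some arm $y$ of that set was not returned. Since $\bar\rho(y)\le\bar\rho(x)$, the difference $\rho(y)-\rho(x)$ is at most the gap error.

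**Part (ii).** Put $\varepsilon'=\min\{2\varepsilon,2(1+\Lambda^\circ)b\}>\varepsilon$ and $b'=\varepsilon'/(2+2\Lambda^\circ)\le b$. Let $x^+$ and $x^-$ be arms that differ in every coordinate. Let $o^\pm(x)$ count the coordinates in which $x$ agrees with $x^\pm$, and let $R=\{x:o^+(x)+o^-(x)>t\}$.

For a uniformly random such pair, each fixed arm lies in $R$ with probability at most

$$q=\binom{k}{t+1}(2/n)^{t+1}.$$

Write $p^\circ(u)=u\,\tilde p(u)$ and define $f=(o^+-o^-)\,\tilde p(o^++o^-)\in\mathcal P_r$. Then $|f|\le|p^\circ(o^++o^-)|$. So $|f|\le1$ outside $R$, $|f|\le\Lambda^\circ$ everywhere, and $f(x^\pm)=\pm\Lambda^\circ$. Define

$$\rho_\pm=\tfrac12\pm b'\big(f\,\mathbf 1_R+\mathbf 1_{\{x^+\}}-\mathbf 1_{\{x^-\}}\big).$$

These rewards are within $b'$ of $\frac12\pm b'f$, so they lie in $\mathcal M(r,b)$. They equal $\frac12$ outside $R$ and are within $\varepsilon'/2$ of $\frac12$ on $R$. The gap between $x^+$ and $x^-$ is $\pm\varepsilon'$.

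Let $\bar T$ be the expected number of calls on the instance $\rho_0\equiv\frac12$. By averaging, for some pair the expected number of calls in $R$ under $\rho_0$ is at most $q\bar T$. Under $\rho_\pm$ the estimated gap of this pair has sign $\pm$ with probability at least $1-\delta$. Under $\rho_0$ one of the two signs has probability at most $1/2$. Lemma A.3 gives $q\bar T\ge H$.

**Part (iii).** Add $\psi=(o^+-o^-)^2/(8k^2)\in\mathcal P_2$ to both $\rho_+$ and $\rho_-$. The new instances lie in $\mathcal M(r,b)$ and have means in $[1/4,3/4]$. They agree outside $R$ and differ by at most $2\varepsilon$ on $R$.

We have $\psi(x^\pm)=1/8$, while $\psi\le1/8-1/(8k)$ at every other arm. Hence $x^\pm$ is the only $\varepsilon$-optimal arm of $\rho_\pm+\psi$.

The calls of a non-adaptive algorithm have the same law on every instance. If it makes $\bar T$ calls in expectation, then for some pair at most $q\bar T$ of them fall in $R$ in expectation. Apply Lemma A.3 to $\rho_-+\psi$, $\rho_++\psi$ and the event that the output is $x^+$. This gives $q\bar T\ge H$. ∎

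## C Proof for Theorem 3.3

Let $B=B_1\times\dots\times B_k$, where $B_1$ is a uniform $m$-subset of $[n]$ and $B_2,\dots,B_k$ are uniform singletons, all independent. Let $o(x)=|\{l:x_l\in B_l\}|$ and $R=\{x:o(x)>t\}$. Each fixed arm lies in $R$ with probability at most

$$q=m\binom{k}{t+1}n^{-(t+1)}\le\tfrac14.$$

**The instances.** If $t\ge r$, put $\varepsilon'=\min\{2\varepsilon,(1+\Lambda)b\}>\varepsilon$ and $b'=\varepsilon'/(1+\Lambda)\le b$. Define

$$\rho_B=\tfrac12+b'\,(p^*(o)+1)\,\mathbf 1_R.$$

This is within $b'$ of $\frac12+b'p^*(o)\in\mathcal P_r$, because $|p^*(o)|\le1$ outside $R$.

If $t=r-1$, put $\varepsilon'=2\varepsilon$ and $\rho_B=\frac12+\varepsilon'(o)_r/(k)_r$, which lies in $\mathcal P_r$.

In both cases $\rho_B=\frac12$ outside $R$. On $R$ it lies in $[\frac12,\frac12+\varepsilon']$, by Lemma A.1 in the first case. It equals $\frac12+\varepsilon'$ on the $m$ arms of $B$. So every arm of a correct answer lies in $R$.

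**Change of measure.** Run the algorithm on $\rho_0\equiv\frac12$, and let $\bar T$ be its expected number of calls. We may assume $\bar T<\infty$. Under $\rho_0$, let $X_B$ be the expected number of calls in $R$, and let $Z_B$ be the probability that the first returned arm lies in $R$.

The averages of $X_B$ and $Z_B$ over $B$ are at most $q\bar T$ and $q$. Each of the events $X_B>2q\bar T$ and $Z_B>2q$ therefore has probability strictly below $1/2$. Fix a $B$ for which neither occurs.

The first returned arm lies in $R$ with probability at most $1/2$ under $\rho_0$, and at least $1-\delta$ under $\rho_B$. Lemma A.3 gives $2q\bar T\ge H$. ∎

## D Sample Complexity Upper Bound

### D.1 Proof of Lemma 3.5

**A sign criterion.** Let $w$ be exact. Taking $G(i,z)=p^*(i)$ shows that $\|w\|_1\ge\Lambda$. Suppose some $p$ that is feasible in Definition 3.1 satisfies $p(i)=\operatorname{sign}w(i,z)$ wherever $w(i,z)\ne0$. Then $\|w\|_1=p(k)\le\Lambda$. It therefore suffices to build an exact balanced rule with such signs.

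**Case (a): $t=r$.** For $G$ of total degree at most $r$, the polynomial $D(i,z)=G(i+1,z)-G(i,z+1)$ has total degree at most $t-1$. Telescope, and then interpolate in $i$ on $N=\{0,\dots,t-1\}$:

$$G(k,0)-G(t,k-t)=\sum_{z=0}^{k-t-1}D(k-1-z,z)=\sum_{z=0}^{k-t-1}\sum_{i=0}^{t-1}c_N(i;k-1-z)\big[G(i+1,z)-G(i,z+1)\big].$$

Moving $G(t,k-t)$ to the right side defines an exact rule. It is balanced, because the two points in each bracket have the same coordinate sum.

Since $k-1-z\ge t$, the weight $c_N(i;k-1-z)$ has sign $(-1)^{t-1-i}$. So every contribution at first coordinate $j$ has sign $(-1)^{t-j}=p^*(j)$.

**Change of coordinates.** In the remaining cases we use $(i,s)$ with $s=i+z$, and write $\delta$ for a point mass. The grid becomes $0\le i\le t$, $i\le s\le k-t+i$. Exactness becomes

$$\sum_{i,s}w(i,s)\,i^\alpha s^\gamma=k^{\alpha+\gamma}\qquad(\alpha+\gamma\le r).\tag{1}$$

Balance says that $\sum_iw(i,s)=0$ for every $s<k$.

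**Case (b) with $r=1$.** Take $w=\delta_{(t,k)}+\frac{k-t}{t}(\delta_{(t,t)}-\delta_{(0,t)})$. Its support lies in the grid because $k\ge2t$. It is balanced, satisfies (1), and has the signs of $p(u)=2u/t-1$.

**Case (b) with $r=2$.** Let $h=\lceil t/2\rceil$ and $d=\lfloor t/2\rfloor$, so that $k\ge t+h$. Let $\nu$ and $\nu'$ be probability distributions on $\{t,\dots,k-d\}$ and $\{h,\dots,k-t\}$, with means $\sigma$ and $\sigma'$. Take

$$w=\delta_{(t,k)}+\frac{(k-t)(k+d)}{td}\,(\delta_t-\delta_h)\otimes\nu+\frac{(k-t)(k-h)}{th}\,(\delta_0-\delta_h)\otimes\nu'.$$

This rule lies in the grid and is balanced. It has the signs of the feasible polynomial $p(u)=1-2u(t-u)/(hd)$.

Substitution, using $h+d=t$, verifies (1) for $1$, $s$, $s^2$, $i$ and $i^2$. For the monomial $is$, condition (1) reads

$$(k+d)\sigma-(k-h)\sigma'-kt=0.$$

At $(\sigma,\sigma')=(t,k-t)$ the left side is $dt-(k-h)(k-t)\le0$. At $(\sigma,\sigma')=(k-d,h)$ it is $k(k-t-h)+h^2-d^2\ge0$. By continuity, suitable $\nu$ and $\nu'$ exist.

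**Case (c): $k\ge7t$.** Put $\theta=t/k\le1/7$ and $I=\{t,\dots,k-t\}$. The grid contains $\{0,\dots,t\}\times I$.

*Step 1: extrapolation in $s$.* For $1\le\beta\le r-1$, let $h=\lceil4t/\beta\rceil$. Since $\beta h<4t+\beta<5t\le k-2t$, the nodes $k-t-eh$ with $e=0,\dots,\beta$ lie in $I$. Let $\nu_\beta$ be their Lagrange weights at $k$. Then $\sum_s\nu_\beta(s)s^\gamma=k^\gamma$ for $\gamma\le\beta$.

Put $\xi=t/h\le\beta/4$. The weight of node $e$ has absolute value

$$\frac{\prod_{0\le l\le\beta,\ l\ne e}(\xi+l)}{e!\,(\beta-e)!}\le\binom\beta e\binom{\xi+\beta}{\beta}.$$

Moreover,

$$\binom{\xi+\beta}{\beta}=\sum_{l=0}^\beta\binom{\xi+l-1}{l}\le\Big(\frac54\Big)^\beta\sum_{l\ge0}\binom{\xi+l-1}{l}\Big(\frac45\Big)^l=\Big(\frac54\Big)^\beta5^\xi\le2^\beta.$$

Hence $\|\nu_\beta\|_1\le4^\beta$. As $\nu_\beta$ has total mass 1, its negative part $\nu_\beta^-$ has mass at most $4^\beta/2$. Now $\sum_{\beta\ge1}(4\theta)^\beta/2\le2/3<1-\theta$. So there is a probability distribution $\nu_0$ on $I$ with

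$$(1-\theta)\,\nu_0\ge\sum_{\beta=1}^{r-1}\theta^\beta\nu_\beta^-\quad\text{pointwise}.\tag{2}$$

*Step 2: the rule.* Let $j_0<\dots<j_r=t$ be optimal nodes for $\Lambda$ in Lemma A.1. For $0\le\beta\le r$, let $c^{(\beta)}$ be the Lagrange weights at $k$ of the nodes $j_\beta,\dots,j_r$, extended by zero. In particular $c^{(r)}=\delta_t$. Define

$$w=\delta_{(t,k)}+\sum_{\beta=0}^{r-1}\big(c^{(\beta)}-c^{(\beta+1)}\big)\otimes\nu_\beta.$$

Each difference $c^{(\beta)}-c^{(\beta+1)}$ has total mass zero, so $w$ is balanced.

To check (1), let $d_\beta=\sum_j\big(c^{(\beta)}(j)-c^{(\beta+1)}(j)\big)j^\alpha$. If $\alpha\le r-\beta-1$, both sets of weights reproduce $k^\alpha$, so $d_\beta=0$. Otherwise $\gamma\le r-\alpha\le\beta$, so $\nu_\beta$ maps $s^\gamma$ to $k^\gamma$. In either case the $\beta$-th summand contributes $d_\beta k^\gamma$. The numbers $d_\beta$ telescope to $k^\alpha-t^\alpha$. Adding the contribution $t^\alpha k^\gamma$ of $\delta_{(t,k)}$ proves (1).

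*Step 3: the signs.* At each node $j$ we have $c^{(\beta)}(j)=c^{(0)}(j)\,\phi_\beta(j)$, where

$$\phi_\beta(j)=\prod_{l<\beta}\frac{j-j_l}{k-j_l}.$$

If $j\ge j_\beta$, then $0\le(j-j_\beta)/(k-j_\beta)\le j/k\le\theta$. If $j<j_\beta$, then $\phi_\beta(j)=0$. Thus $\phi_0=1$ and $0\le\phi_{\beta+1}\le\theta\phi_\beta$ at every node. For $s\in I$, inequality (2) gives

$$\frac{w(j,s)}{c^{(0)}(j)}=\sum_{\beta=0}^{r-1}\big(\phi_\beta(j)-\phi_{\beta+1}(j)\big)\nu_\beta(s)\ge(1-\theta)\nu_0(s)-\sum_{\beta=1}^{r-1}\theta^\beta\nu_\beta^-(s)\ge0.$$

Also $w(t,k)=1=p^*(t)$. By Lemma A.1, $w$ has the signs of $p^*$. ∎

### D.2 Proof of Theorem 3.4

**Part (i).** Let $w$ be the rule of Lemma 3.5. For every $\mu$, exactness and Lemma A.2(2) give $Kg=g$ on $\mathcal P_r$. Balance and Lemma A.2(3) give $\mathbb E_\mu Kf=\mathbb E_\mu f$ for every $f$. Hence, for every query $v$,

$$\|K\rho_v-\rho_v\|_\infty\le(1+\Lambda)b,\qquad\mathbb E_\mu K\rho_v=\mathbb E_\mu\rho_v.\tag{3}$$

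The claim is trivial if $|\Pi|=1$ or $T<n^t\ln|\Pi|$. Otherwise $\lambda|\hat\rho|\le\lambda\Lambda n^t\le1$. Let $P_\tau$ be the distribution in round $\tau$, and put $X_\tau(\pi)=\hat\rho_\tau(\pi(v_\tau))$.

Since $e^u\le1+u+u^2$ for $|u|\le1$, the logarithm of the total unnormalized weight grows by at most $\lambda\mathbb E_{P_\tau}X_\tau+\lambda^2\mathbb E_{P_\tau}X_\tau^2$ in round $\tau$. Comparing the final total with the weight of a fixed $\pi$ gives

$$\sum_\tau X_\tau(\pi)-\sum_\tau\mathbb E_{P_\tau}X_\tau\le\frac{\ln|\Pi|}{\lambda}+\lambda\sum_\tau\mathbb E_{P_\tau}X_\tau^2.$$

Take expectations, conditioning first on the past and on $v_\tau$, and use Lemma A.2(1).

- By the first part of (3), the first sum has mean at least $T\big(V(\pi)-(1+\Lambda)b\big)$.
- By the second part of (3), and since $v_\tau$ is independent of $P_\tau$, the second sum has mean exactly $T\,\mathbb EV(\hat\pi)$.
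- The right side has mean at most $\ln|\Pi|/\lambda+\lambda T\Lambda^2n^t=2\Lambda\sqrt{Tn^t\ln|\Pi|}$.

Dividing by $T$ proves (i).

**Part (ii).** We select the $m$ arms one at a time. At each stage let $\Pi$ consist of the constant selectors for the arms not yet selected, so that $\ln|\Pi|\le k\ln n$. Write $\varepsilon_0=(1+\Lambda)b$, and run BALEX with $T=\lceil4\Lambda^2n^tk\ln n/\eta^2\rceil$.

The shortfall of its output from the best remaining arm is non-negative and has mean at most $\varepsilon_0+\eta$. By Markov's inequality, the shortfall is at most $\varepsilon_0+2\eta$ with probability at least $\eta/\varepsilon$. Among $M$ independent runs, some output has this property except with probability $\delta/(2m)$.

Call each of the $M$ outputs $\lceil\ln(4mM/\delta)/(2\eta^2)\rceil$ times, and select the one with the largest empirical mean. By Hoeffding's inequality, all these means are accurate within $\eta$ except with probability $\delta/(2m)$. The selected arm then has shortfall at most $\varepsilon_0+4\eta=\varepsilon$.

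At every stage fewer than $m$ arms have been removed, so the best remaining reward is at least the $m$-th largest overall. A union bound over the $m$ stages proves correctness, and summing the calls gives the stated bound. ∎
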